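\documentclass[abstract,10pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[ruled,vlined,linesnumbered,algosection]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ATSP}{$\triangle$-ATSP}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\lb}{lb}

\title{\LARGE A 1.58-approximation for the mixed and windy
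Rural Postman Problem with a constant number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a polynomial-time 1.58-approximation for the mixed and windy
Rural Postman Problem when the required arcs and edges induce a constant
number~$C$ of weakly connected components. A randomized variant achieves
the factor 1.79 in $2^C$ times polynomial time. The previous guarantee in
both settings was~4 (and~3 for $C=1$), and the classical approach of
doubling undecided edges gives only~2. For $C=1$, we show that the linear
relaxation with odd-cut constraints has integrality gap at most
$1+1/\sqrt3$. The proof corrects degree parities in an asymmetric network
by means of electrical flows. As consequences, we answer a question of
van Bevern, Komusiewicz, and Sorge for polynomial-time algorithms, and we
lower their fixed-parameter approximation factor for the mixed and windy
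Capacitated Arc Routing Problem from~35 to~3.79, using randomization.
\end{abstract}

\section{Introduction}

A vehicle that sweeps or plows streets usually has to serve only some
roads of a network and may use the others to travel between them. Some
roads are one-way, and the cost of a two-way road may depend on the
direction of travel. Such a network is modeled by a \emph{mixed} graph,
which has undirected edges and directed arcs, with \emph{windy} costs,
that is, with one cost for each direction of an edge. We refer to both
edges and arcs as \emph{links}.

\begin{problem}[Mixed and windy Rural Postman Problem (MWRPP)]\leavevmode\\
\emph{Instance:} A mixed graph $G$ on $n$ vertices, a cost
$c(u,v)\in\mathbb N\cup\{0,\infty\}$ for each permitted direction $(u,v)$
of each link, and a set $R$ of \emph{required} links.\\
\emph{Task:} Find a cheapest \emph{tour}, that is, a closed walk that
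traverses each required arc, and each required edge in at least one
direction.
\end{problem}

\noindent
Throughout, $C$ is the number of weakly connected components of the graph
induced by~$R$. If there are no edges, one obtains the directed Rural
Postman Problem (DRPP). If all links are required, one obtains the mixed
and windy Chinese Postman Problems, so MWRPP is NP-hard already for
$C=1$~\cite{Pap76}. The version for a fleet of vehicles goes back to
Golden and Wong~\cite{GW81}.

\begin{problem}[Mixed and windy Capacitated Arc Routing Problem (MWCARP)]\leavevmode\\
\emph{Instance:} A mixed graph with costs as above, a depot vertex~$v_0$,
a capacity $Q\in\mathbb N$, and a demand $d(e)\in\{0,\dots,Q\}$ for each
link~$e$.\\
\emph{Task:} Find closed walks through $v_0$ of minimum total cost, and
assign each link of positive demand to a walk traversing it, so that no
walk receives demand more than~$Q$.
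\end{problem}

\noindent
For MWCARP, $C$ counts the components induced by the links of positive
demand. Van Bevern, Komusiewicz, and Sorge~\cite{BKS17} found $C=1$ in all
but one of the benchmark instances they examined. They proved that an
$\alpha(n)$-approximation for the $n$-vertex metric asymmetric Traveling
Salesperson Problem (\ATSP) yields an $(\alpha(C)+3)$-approximation for
MWRPP. In time exponential only in~$C$, they obtained the factor~4 for
MWRPP and the factor~35 for MWCARP. Since the mixed Chinese Postman
Problem is $3/2$-approximable~\cite{RV99a}, they asked whether MWRPP
admits the factor $\alpha(C)+3/2$.

\subsection{An obstacle: correcting parity along one-way roads}

Suppose that $C=1$. A minimum-cost flow gives a lower bound in which each
required edge is either traversed in a definite direction or traversed
half in each direction. Traversing each such undecided edge in both
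directions yields a 2-approximation, as in the classical algorithms for
Chinese Postman Problems~\cite{EJ73,Fre79,Win89}. To do better, one has to
traverse many undecided edges only once, and this is obstructed by
vertices of odd degree.

In an undirected graph, one connects these vertices in pairs by paths. In
a mixed graph, such a path may run against an arc, so a traversal of that
arc has to be \emph{removed}. If all arcs are required, then doubling the
directed part of the solution provides a spare traversal of each arc. In
the rural case, the path may use arcs that carry no flow at all, and
traveling around them may be very expensive. One can add parity
constraints to the linear relaxation, but its solutions may satisfy them
by putting tiny amounts of flow on many arcs.

\subsection{Our contributions}

We show that such a fractional solution can nevertheless be rounded.
Below, $|I|$ is the encoding length of the instance.

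\begin{theorem}\label{thm:main}
MWRPP is
\begin{compactenum}[(i)]
\item $1.58$-approximable in $n^{2C}\cdot|I|^{O(1)}$ time,
\item $1.79$-approximable in $2^{C}\cdot|I|^{O(1)}$ time by a randomized
  algorithm that succeeds with probability at least~$2/3$, and
\item $(\alpha(C)+1.58)$-approximable in $t(C)+|I|^{O(1)}$ time if
  $n$-vertex \ATSP{} is $\alpha(n)$-approximable in $t(n)$ time.
\end{compactenum}
\end{theorem}

\noindent
To our knowledge, no factor below~2 was known even for $C=1$. The
constant 1.58 can be replaced by any constant greater than
$1+1/\sqrt3\approx1.5774$. For $C=1$, the guarantee holds against the
linear relaxation with balance and odd-cut constraints, whose integrality
gap is thus at most $1+1/\sqrt3$ (Proposition~\ref{prop:round}). The
polynomials in the running times have large degree, so the algorithms are
not meant for practical use.

Combining Theorem~\ref{thm:main}(i) with a known subdivision argument
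removes the additive loss in the reduction to \ATSP{} almost entirely.

\begin{corollary}\label{cor:atsp}
Let $\alpha$ be nondecreasing and let $\varepsilon>0$ be fixed. If
$n$-vertex \ATSP{} is $\alpha(n)$-approximable in polynomial time, then
MWRPP is $\max\{1.58,\alpha(C)+\varepsilon\}$-approximable in polynomial
time.
\end{corollary}

\noindent
As $\alpha\ge1$, this answers the question of~\cite{BKS17} affirmatively
for polynomial-time algorithms. For this answer alone, the factor~2 in
place of 1.58 would suffice. In its strongest reading, the question asks
for the factor $3/2$ when $C=1$. We come within 0.08 of this factor but do
not reach it. Standard tour splitting finally gives the following.

\begin{corollary}\label{cor:carp}
MWCARP is $3.58$-approximable in $n^{2C}\cdot|I|^{O(1)}$ time. It is
$3.79$-approximable in $2^{C}\cdot|I|^{O(1)}$ time by a randomized
algorithm that succeeds with probability at least~$2/3$.
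\end{corollary}

\noindent
The idea behind Theorem~\ref{thm:main} is to write a multiple of the
fractional solution as a sum of two flows, each of which has an integer
imbalance of the right parity at every vertex. Section~\ref{sec:parity}
shows how to find these flows. In Section~\ref{sec:rpp}, we round only one
of them, to odd values on required links and to even values elsewhere.
This pushes every undecided edge towards one of its directions. The other
flow stays fractional and restores the balance. Section~\ref{sec:carp}
treats MWCARP.

\subsection{Related work}

Raghavachari and Veerasamy gave $3/2$-approximations for the
mixed~\cite{RV99a} and the windy~\cite{RV99b} Chinese Postman Problem.
Relaxations with odd-cut constraints are a standard source of lower bounds
for windy rural postman problems~\cite{BCC07}. Gutin, Wahlstr\"om, and
Yeo~\cite{GWY17} solve DRPP with polynomially bounded costs in randomized
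time exponential only in~$C$. We use their algorithm for
Theorem~\ref{thm:main}(ii).

Svensson, Tarnawski, and V\'egh~\cite{STV20} showed that \ATSP{} is
constant-factor approximable. After several
improvements~\cite{TV22,Vyg26}, the factor is about~12.26~\cite{HY26}.
Li et al.~\cite{LLL26} observed that the undirected Rural Postman Problem
reduces to metric TSP with an arbitrarily small loss, which is implicit in
work of Lampis~\cite{Lam14}. Lemma~\ref{lem:subdivide} is the windy
version of this observation.

The flows in Section~\ref{sec:parity} are continuous analogs of
orientations with prescribed degrees modulo an integer. Such orientations
exist in highly connected graphs by the theorems of
Thomassen~\cite{Tho12} and of Lov\'asz, Thomassen, Wu, and
Zhang~\cite{LTWZ13}; see Hasanvand~\cite{Has17} for versions that restrict
only odd cuts. In the normalization of Theorem~\ref{thm:parity}, the bound
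of~\cite{LTWZ13} corresponds to cuts of capacity~3. Jafari~\cite{Jaf26}
recently obtained such orientations under a fractional tree-packing
condition, which corresponds to capacity~2. We therefore regard the
existence statement in Theorem~\ref{thm:parity} as a variant of known
results. We give a full proof because we need a polynomial running time.
It uses multiplicative updates like those of Asadpour et al.~\cite{AGM17}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Flows and cuts.}
A \emph{flow} in a directed multigraph assigns a rational number~$x_a$,
possibly negative, to each arc~$a$. Its \emph{balance} $\partial x(v)$ at
a vertex~$v$ is the total value entering~$v$ minus the total value
leaving~$v$. A \emph{circulation} is a flow with $\partial x=0$. To speak
of flows in undirected graphs, we give each edge an arbitrary reference
direction. We write $\delta(S)$ for the set of arcs with exactly one end
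in~$S$, regardless of direction, $\one_X$ for the indicator vector of a
set~$X$, and $(r)_+:=\max\{r,0\}$. For a vertex set~$T$, a set $S$ is
\emph{$T$-odd} if $|S\cap T|$ is odd. A \emph{$T$-join} is an edge set
whose odd-degree vertices are exactly those in~$T$.

The \emph{random rounding} of a number~$p$ is the random variable with
values in $\{\lfloor p\rfloor,\lceil p\rceil\}$ and mean~$p$.

\begin{lemma}\label{lem:flow}
Let $p$ be a flow with integer balances. For each arc~$a$, let $X_a$ be
the random rounding of~$p_a$ and let
$\varphi_a\colon\{\lfloor p_a\rfloor,\lceil p_a\rceil\}\to\mathbb Q$ be
given. In polynomial time, one can compute a flow~$x$ with
$\partial x=\partial p$, with
$x_a\in\{\lfloor p_a\rfloor,\lceil p_a\rceil\}$ for all~$a$, and with
$\sum_a\varphi_a(x_a)\le\sum_a\E[\varphi_a(X_a)]$.
\end{lemma}

\begin{proof}
Extend $\varphi_a$ affinely to $[\lfloor p_a\rfloor,\lceil p_a\rceil]$, so
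that $\varphi_a(p_a)=\E[\varphi_a(X_a)]$. Minimizing $\sum_a\varphi_a(x_a)$
over the flows within these intervals with $\partial x=\partial p$ is a
minimum-cost flow problem with integer bounds and balances. The flow~$p$
is feasible, and an integer optimum can be found in polynomial
time~\cite{Sch03}.
\end{proof}

\paragraph{A normal form.}
Consider an MWRPP instance with $R\ne\emptyset$ and finite optimum~$\opt$.
We treat required loops, and required edges with infinite cost in one
direction, as arcs. Let $R_A$ and $R_E$ be the sets of required arcs and
edges, and let $V$ be the set of their endpoints. For $e\in R_E$, let
$c^+_e$ and $c^-_e$ be the costs along and against its reference
direction, and let
\[
s_e:=(c_e^++c_e^-)/2,\qquad q_e:=(c_e^+-c_e^-)/2 .
\]
For all distinct $u,v\in V$, we introduce a \emph{deadhead arc} $(u,v)$.
It stands for a shortest path from $u$ to~$v$ in~$G$ and has the cost of
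this path, which is finite. Let $D$ be the set of deadhead arcs. We work
in the multigraph $H:=(V,R\uplus D)$.

\begin{definition}[Cover]
A \emph{fractional cover} is a circulation~$x$ in~$H$ with $x_a\ge0$ for
$a\in D$ and $x_a\ge1$ for $a\in R_A$. It is a \emph{cover} if it is
integral. With $h(r):=1+\bigl||r|-1\bigr|$, let
\[
\lin(x):=\sum_{a\in R_A\cup D}c(a)x_a+\sum_{e\in R_E}q_ex_e,
\qquad
\cost(x):=\lin(x)+\sum_{e\in R_E}s_eh(x_e).
\]
A cover is \emph{connected} if $R$ and the deadhead arcs~$a$ with $x_a>0$
form a weakly connected graph on~$V$.
\end{definition}

\noindent
A cover~$x$ describes a directed multigraph $M(x)$ as follows. Take $x_a$
copies of each $a\in R_A\cup D$. For $e\in R_E$ with $x_e\ne0$, take
$|x_e|$ copies of~$e$ in the direction given by the sign of~$x_e$. If
$x_e=0$, take one copy in each direction. Every vertex of $M(x)$ has equal
in- and out-degree. Since $h(0)=2$ and $h(r)=|r|$ for all other
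integers~$r$, the cost of $M(x)$ is $\cost(x)$.

\begin{observation}\label{obs:cover}
In polynomial time, one can turn
\begin{compactenum}[(i)]
\item a fractional cover into a cover of no greater cost, and
\item a connected cover into a tour of no greater cost.
\end{compactenum}
\end{observation}

\begin{proof}
Statement~(i) follows from Lemma~\ref{lem:flow}, since $h$ is affine
between consecutive integers. For~(ii), take an Euler tour of $M(x)$. To
keep it short, first remove cycles from $M(x)$ as long as one copy of
every arc remains.
\end{proof}

\paragraph{The linear relaxation.}
Let $T_R$ be the set of vertices of odd degree in $(V,R)$, ignoring
directions. A set~$S$ is $T_R$-odd if and only if $|\delta(S)\cap R|$ is
odd. We use the linear program
\begin{equation}\tag{LP}\label{lp}
\begin{aligned}
\text{minimize}\quad&\lb(w):=\lin(w)+\textstyle\sum_{e\in R_E}s_e\\
\text{subject to}\quad&\partial w=0,\quad w=1\text{ on }R_A,\quad
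 -1\le w\le1\text{ on }R_E,\quad w\ge0\text{ on }D,\\
&w(\delta(S)\cap D)\ge1\quad\text{for all $T_R$-odd sets }S\subseteq V.
\end{aligned}
\end{equation}
It is solvable in polynomial time, since its constraints can be separated
by a minimum odd cut computation~\cite{PR82,GLS88}.

\begin{observation}\label{obs:lp}
There is a connected cover~$w^*$ that is feasible for~\eqref{lp} and
satisfies $\lb(w^*)\le\opt$ and $w^*(D)\le|R|$.
\end{observation}

\begin{proof}
In an optimal tour, mark one traversal of each required link. Replace each
segment between consecutive marked traversals by a deadhead arc, or omit
it if its ends coincide. Let $w^*$ record the directions of the marked
traversals and the multiplicities of the deadhead arcs. The resulting
closed walk crosses each cut an even number of times, which gives the
odd-cut constraints.
\end{proof}

\section{Flows with prescribed parities}\label{sec:parity}

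This section is about undirected multigraphs and involves no costs.

\begin{theorem}\label{thm:parity}
Fix a rational $\varepsilon>0$. Consider a multigraph with rational
capacities $u\ge0$ and a vertex set~$T$ of even size such that
$u(\delta(S))\ge2+\varepsilon$ for every $T$-odd set~$S$. In polynomial
time, one can compute a flow~$\sigma$ such that $|\sigma_e|\le u_e$ for
all edges~$e$, and $\partial\sigma(v)$ is an odd integer for $v\in T$ and
an even integer for $v\notin T$.
\end{theorem}

\noindent
Section~\ref{sec:electric} finds, in any regular multigraph, a subgraph in
which balances can be adjusted arbitrarily modulo~2 by small flows.
Section~\ref{sec:induction} repeatedly contracts such subgraphs.
Throughout, we fix a rational $\eta>0$ such that $\theta:=1+\eta$
satisfies $\theta^4\le1+\varepsilon/2$.

\subsection{Adjusting balances by electrical flows}\label{sec:electric}

Consider a loopless multigraph with \emph{conductances} $\kappa_e>0$. For
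an edge $e=(v,v')$, let $\chi_e:=\one_{\{v'\}}-\one_{\{v\}}$. Let
$L:=\sum_e\kappa_e\chi_e\chi_e^\top$ be the Laplacian and let $L^+$ be its
pseudoinverse. The \emph{effective resistance} of~$e$ is
$r_e:=\chi_e^\top L^+\chi_e$, and its \emph{leverage} is
$\ell_e:=\kappa_er_e$. Let $\tau$ be the sum of $\prod_{e\in F}\kappa_e$
over all maximal forests~$F$, so $\tau=1$ if there are no edges. We use
three standard facts~\cite{LP16}.
\begin{compactenum}[(E1)]
\item The maximal forests containing~$e$ contribute exactly $\ell_e\tau$
  to~$\tau$.
\item One has $r_e\ge1/\sum_{e'}\kappa_{e'}$.
\item Every flow~$f$ with $\partial f=b$ satisfies
  $b^\top L^+b\le\sum_ef_e^2/\kappa_e$.
\end{compactenum}

\begin{lemma}\label{lem:local}
Let $K$ be a connected loopless multigraph with rational conductances in
$[1,B]$, and let $b\in\mathbb Q^{V(K)}$ have an even integer sum. In time
polynomial in $B$ and the input length, one can compute a flow~$\sigma$
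such that all entries of $\partial\sigma-b$ are even integers and
$|\sigma_e|\le\theta\ell_e$ for all edges~$e$.
\end{lemma}

\begin{proof}
Let $K$ have $k$ vertices and $m$ edges. We may add even integers to the
entries of~$b$. First make all entries but one lie in $[-1,1]$, and use
the last one to make the sum zero. Routing $b$ along a spanning tree puts
at most $k$ units on each edge. Hence, by~(E3), the \emph{energy}
$b^\top L^+b$ is at most~$k^3$.

While some edge~$e$ has $|\chi_e^\top L^+b|>\theta r_e$, subtract
$2\chi_e$ from~$b$ if $\chi_e^\top L^+b$ is positive, and add $2\chi_e$
otherwise. By~(E2), this lowers the energy by
\[
4|\chi_e^\top L^+b|-4r_e>4\eta r_e\ge4\eta/(mB).
\]
The energy is nonnegative, so there are at most $k^3mB/(4\eta)$ steps. For
the final~$b$, let $\sigma_e:=\kappa_e\chi_e^\top L^+b$. Then
$|\sigma_e|\le\theta\ell_e$. Moreover, $\partial\sigma=LL^+b=b$, because
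$K$ is connected and $b$ sums to zero.
\end{proof}

\noindent
To apply Lemma~\ref{lem:local}, we need small leverages and conductances
in a polynomial range. We obtain both by allowing edges to be deleted.

\begin{lemma}\label{lem:subgraph}
Given an $N$-regular loopless multigraph with $N\ge1$, one can compute in
polynomial time a connected subgraph~$K$ with at least one edge, and
conductances in $[1,\theta(N+1)^{1/\eta}]$, such that every edge of~$K$
has leverage at most $2\theta^2/N$ in~$K$.
\end{lemma}

\begin{proof}
Let the graph have $k$ vertices and let $\mu:=2/N$, so there are $k/\mu$
edges. Let $B$ be the least power of~$\theta$ that exceeds
$(N+1)^{1/\eta}$. Initially, all conductances are~$B$. While some
edge~$e$ has $\ell_e>\theta^2\mu$ in the current graph, divide $\kappa_e$
by~$\theta$ if $\kappa_e>1$, and delete~$e$ if $\kappa_e=1$. Each edge is
chosen at most $1+\log_\theta B$ times. It suffices to show that some edge
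survives, since its connected component can then serve as~$K$.

We claim that the potential
\[
\Psi:=\ln\tau-\theta\mu\sum_e\ln\kappa_e
\]
of the current graph never increases. By~(E1), dividing $\kappa_e$
by~$\theta$ multiplies $\tau$ by
$1-\ell_e\eta/\theta\le\exp(-\theta\mu\eta)$. The second term of~$\Psi$
grows by $\theta\mu\ln\theta\le\theta\mu\eta$. Deleting an edge of
conductance~1 does not change the second term. It leaves $\tau$ unchanged
if the edge is a bridge and decreases $\tau$ otherwise. This proves the
claim.

A forest can be specified by letting each vertex choose a parent edge or
none, so there are at most $(N+1)^k$ forests. Thus, initially,
\[
\Psi\le k\ln(N+1)+k\ln B-\theta k\ln B=k\bigl(\ln(N+1)-\eta\ln B\bigr)<0 .
\]
A graph without edges has $\Psi=0$ and is therefore never reached.
\end{proof}

\subsection{From perfect matchings to odd cuts}\label{sec:induction}

\begin{lemma}\label{lem:matchings}
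Let $P_1,\dots,P_N$ be perfect matchings on a vertex set~$T$. In
polynomial time, one can compute a flow~$\sigma$ in the multigraph
$P_1\uplus\dots\uplus P_N$ such that all balances are odd integers and
$|\sigma_e|\le2\theta^3/N$ for all edges~$e$.
\end{lemma}

\begin{proof}
We use induction on~$|T|$, the case $T=\emptyset$ being trivial. Let $K$
be the subgraph given by Lemma~\ref{lem:subgraph} and let $X:=V(K)$, so
$|X|\ge2$.

In each~$P_i$, the number of edges with exactly one end in~$X$ has the
parity of~$|X|$. Group these edges into pairs, leaving one over if $|X|$
is odd. Replace each pair $\{v,x\},\{x',v'\}$ with $x,x'\in X$ by a new
edge $\{v,v'\}$. If $|X|$ is odd, introduce one new vertex~$z$, common to
all matchings, and replace the leftover edge $\{v,x\}$ by $\{v,z\}$.
Finally, delete~$X$. This gives $N$ perfect matchings on fewer than $|T|$
vertices, to which we apply the induction hypothesis.

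We copy the resulting flow back. The amount sent from $v$ to~$v'$ on a new
edge $\{v,v'\}$ is sent from $v$ to~$x$ and from $x'$ to~$v'$. The amount
on $\{v,z\}$ is put on $\{v,x\}$. Edges within~$X$ get zero flow. The
flow~$\sigma'$ so obtained satisfies the bound and has odd integer
balances outside~$X$. Since all balances sum to zero, the balances in~$X$
sum to an integer that has the parity of $|T\setminus X|$, and thus
of~$|X|$. Hence, the numbers $b(x):=1-\partial\sigma'(x)$ for $x\in X$
have an even integer sum. Apply Lemma~\ref{lem:local} to $K$ and~$b$, and
add the result to~$\sigma'$. Now all balances are odd integers, and each
edge of~$K$ carries at most $\theta\cdot2\theta^2/N$ units.

The recursion has depth at most~$|T|$, and all conductances are
polynomially bounded in~$N$ and independent of the flows. Each level thus
multiplies the common denominator of the flow values by a number of
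polynomial length, so all numbers have polynomial length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
If $T=\emptyset$, take $\sigma=0$. Otherwise, we use the theorem of
Edmonds and Johnson~\cite{EJ73}: a nonnegative vector with value at
least~1 on each $T$-odd cut dominates a convex combination of $T$-joins.
Thus, $u/(2+\varepsilon)\ge\sum_{i=1}^j\pi_i\one_{J_i}$ for $T$-joins
$J_i$ and weights $\pi_i\ge0$ of sum~1. Such a combination, with $j$
polynomially bounded, can be computed in polynomial time~\cite{GLS88}.

Let $Z:=\lceil j\theta/\eta\rceil$ and take $\lfloor Z\pi_i\rfloor$ copies
of each~$J_i$. The total number~$N$ of copies satisfies
$Z\ge N\ge Z-j\ge Z/\theta$. Each copy contains edge-disjoint paths that
connect the vertices of~$T$ in pairs, and so defines a perfect matching
on~$T$. Apply Lemma~\ref{lem:matchings} to these $N$ matchings and send
the flow of each matching edge along its path. The resulting
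flow~$\sigma$ has odd integer balances on~$T$ and balance zero elsewhere.
An edge~$e$ lies in at most $Zu_e/(2+\varepsilon)$ copies, so
\[
|\sigma_e|\le\frac{2\theta^3}{N}\cdot\frac{Zu_e}{2+\varepsilon}
\le\frac{2\theta^4}{2+\varepsilon}\,u_e\le u_e .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:tight}
The constant~2 in Theorem~\ref{thm:parity} is best possible. Take a
complete graph on an even number~$k$ of vertices, all in~$T$, with
capacity $y/(k-1)$ on each edge, where $y<2$. All $T$-odd cuts have
capacity at least~$y$. All balances would have to be $\pm1$, so $k/2$
units would cross a cut of $k^2/4$ edges. This requires $y\ge2-2/k$.
\end{remark}

\section{Rural Postman}\label{sec:rpp}

Section~\ref{sec:round} rounds a solution of~\eqref{lp} to a cover, which
settles the case $C=1$. Sections~\ref{sec:join} and~\ref{sec:fpt} make the
cover connected and prove Theorem~\ref{thm:main}. Section~\ref{sec:atsp}
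proves Corollary~\ref{cor:atsp}.

\subsection{Rounding the linear relaxation}\label{sec:round}

\begin{proposition}\label{prop:round}
Fix $\rho_0>1+1/\sqrt3$. Given a feasible solution~$w$ of~\eqref{lp}, one
can compute a cover of cost at most $\rho_0\lb(w)$ in polynomial time. In
particular, if $C=1$, then $\opt$ is at most $1+1/\sqrt3$ times the
optimum of~\eqref{lp}.
\end{proposition}

\noindent
Choose rational constants $\gamma\in[1.7,1.8]$ and $\beta\in[0.25,0.3]$
with $\gamma+\beta>2$, and let
\begin{equation}\label{eq:rho}
\lambda:=\frac{2}{2\gamma+1-\beta^2},\qquad
\rho:=2\gamma\lambda=2-\lambda(1-\beta^2).
\end{equation}
Then $0.44\le\lambda\le0.47$. As $(\gamma,\beta)$ tends to
$(\sqrt3,2-\sqrt3)$, the value $\rho$ tends to $1+1/\sqrt3$, so we may
assume $\rho\le\rho_0$. For example, $\gamma=1.733$ and $\beta=0.268$ give
$\rho<1.578$.

Algorithm~\ref{alg:round} splits $2\gamma w$ into the flows
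$\gamma w+\sigma$ and $\gamma w-\sigma$, rounds the first one, and scales
the sum by~$\lambda$.

\begin{algorithm}[ht]
\KwIn{A feasible solution $w$ of \eqref{lp}.}
\KwOut{A cover of cost at most $\rho\lb(w)$.}
$u_a\gets\gamma w_a$ for $a\in D$, and $u_a\gets\beta$ for $a\in R$\;
$\sigma\gets{}$the flow given by Theorem~\ref{thm:parity} for $H$, $u$,
  and $T_R$\;
$p\gets(\gamma w+\sigma-\one_R)/2$\;
$x\gets{}$the rounding of $p$ given by Lemma~\ref{lem:flow}, where
  $\varphi_a(x_a)$ is the contribution of~$a$ to $\cost(f)$ for the
  flow~$f$ in the next line\;
$f\gets\lambda\bigl((\one_R+2x)+(\gamma w-\sigma)\bigr)$\;
\Return{\textup{the cover obtained from $f$ by Observation~\ref{obs:cover}(i)}}\;
\caption{Algorithm for the proof of Proposition~\ref{prop:round}.}
\label{alg:round}
\end{algorithm}

The next lemma bounds the effect on a single required edge.

\begin{lemma}\label{lem:edge}
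Let $|y|\le1$ and $|\xi|\le\beta$. Let $X$ be the random rounding of
$(\gamma y+\xi-1)/2$, let $O:=1+2X$, and let
$F:=\lambda(O+\gamma y-\xi)$. Then $\E[h(F)]\le\rho$.
\end{lemma}

\begin{proof}
Let $v:=\gamma y$. The variable~$O$ rounds $v+\xi$ to a neighboring odd
integer and has mean $v+\xi$. Negating both $y$ and~$\xi$ negates $F$ in
distribution, and $h$ is even. So we may assume $v\ge0$.

\emph{Case 1: $v+\xi\ge1$.} Then $O\ge1$ and thus
$F\ge\lambda(1+v-\beta)>0$. For $r\ge0$, one has $h(r)=r+2(1-r)_+$. Since
$\E[F]=2\lambda v=\rho y$,
\[
\E[h(F)]\le2\lambda v+2\bigl(1-\lambda(1+v-\beta)\bigr)_+
=\max\{\rho y,\;2-2\lambda(1-\beta)\}.
\]
This is at most~$\rho$ by~\eqref{eq:rho}, because
$2(1-\beta)\ge1-\beta^2$.

\emph{Case 2: $v+\xi<1$.} As $v+\xi>-1$, we have $O\in\{-1,1\}$. Hence,
\[
\E[|F|]\ge\E[OF]=\lambda\bigl(1+(v-\xi)(v+\xi)\bigr)
\ge\lambda(1+v^2-\beta^2).
\]
Moreover, $|F|\le\lambda(1+\beta+v)$. Using $2v\le v^2+1$ and
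$\lambda(3+2\beta)<2$, we get
\[
2(|F|-1)\le\lambda v^2+\lambda(3+2\beta)-2\le\lambda v^2 .
\]
Since $h(r)=2-|r|+2(|r|-1)_+$ for all~$r$, it follows that
\[
\E[h(F)]\le2-\lambda(1+v^2-\beta^2)+\lambda v^2=\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
We first show that Algorithm~\ref{alg:round} is well defined. Each
$T_R$-odd cut contains a required link, and it contains deadhead arcs of
total $w$-value at least~1. Its capacity is thus at least
$\gamma+\beta>2$, and Theorem~\ref{thm:parity} applies. Both
$\partial\sigma$ and $\partial\one_R$ are integer vectors that are odd
exactly on~$T_R$. Hence, $\partial p=(\partial\sigma-\partial\one_R)/2$ is
integral, and Lemma~\ref{lem:flow} applies.

Next, we show that $f$ is a fractional cover. It is a circulation, because
$\partial(\one_R+2x)=\partial\sigma$ and $\partial w=0$. For $a\in D$, the
bound $|\sigma_a|\le\gamma w_a$ gives $\gamma w_a-\sigma_a\ge0$ and
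$p_a\ge0$. Thus, $x_a\ge0$ and $f_a\ge0$. For $a\in R_A$, we have
$2p_a\ge\gamma-\beta-1>0$. Thus, $x_a\ge0$ and
$f_a\ge\lambda(1+\gamma-\beta)\ge0.44\cdot2.4>1$.

It remains to bound the cost. Let $F_a$ be the value that $f_a$ takes when
$x_a$ is replaced by the random rounding of~$p_a$. Then
$\E[F_a]=2\gamma\lambda w_a=\rho w_a$. For $e\in R_E$,
Lemma~\ref{lem:edge} with $y=w_e$ and $\xi=\sigma_e$ gives
$\E[h(F_e)]\le\rho$. By Lemma~\ref{lem:flow},
\[
\cost(f)\le\rho\lin(w)+\sum_{e\in R_E}s_e\E[h(F_e)]\le\rho\lb(w),
\]
and the returned cover costs no more. As $\lb(w)\ge0$, this is at most
$\rho_0\lb(w)$. If $C=1$, then every cover is connected and yields a tour
by Observation~\ref{obs:cover}(ii).
\end{proof}

\begin{remark}
It helps to let $\sigma$ use the required links. Giving them
capacity~$\beta$ lowers the necessary multiple of~$w$ by an amount linear
in~$\beta$, whereas the loss in Lemma~\ref{lem:edge} is only quadratic
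in~$\beta$. With $\beta=0$ and $\gamma=2$, formula~\eqref{eq:rho} would
give~$8/5$.
\end{remark}

\subsection{Joining the components}\label{sec:join}

From now on, we use Proposition~\ref{prop:round} with $\rho_0=1.578$. By
Observation~\ref{obs:lp}, we can compute a cover of cost at most
$1.578\,\opt$ in polynomial time, for any~$C$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (iii)]
For~(i), try all sets of $C-1$ deadhead arcs that make $R$ weakly
connected. There are at most $n^{2C}$ of them. For each set, add a
required copy of each of its arcs at the same cost, and compute a tour of
the resulting instance, which has one component. Each such tour gives a
tour of the original instance of the same cost. One of the sets consists
of arcs used by the connected cover~$w^*$ of Observation~\ref{obs:lp}. For
this set, the optimum does not increase, so the cheapest tour found costs
at most $1.578\,\opt$.

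For~(iii), we join the components as in~\cite{BKS17}. Choose one vertex in
each component of~$R$. An optimal tour visits all of them, so the \ATSP{}
algorithm, applied to their shortest-path distances, finds a closed walk
through them of cost at most $\alpha(C)\,\opt$. Adding this walk to the
cover makes the cover connected.
\end{proof}

\subsection{A fixed-parameter algorithm}\label{sec:fpt}

To avoid trying all sets of connecting arcs, we use the following result.

\begin{theorem}[Gutin, Wahlstr\"om, and Yeo~\cite{GWY17}]\label{thm:gwy}
Consider DRPP on strongly connected directed multigraphs with nonnegative
integer costs. For a polynomially bounded budget, a randomized algorithm
decides in $2^C\cdot|I|^{O(1)}$ time whether there is a tour within the
budget.
\end{theorem}

\noindent
For polynomially bounded costs, this also finds an optimal tour. First
determine the optimum. Then search for two vertices in different
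components such that a new required arc between them, whose cost is their
distance, does not increase the optimum. Such vertices exist while $C>1$.
Once $C=1$, a minimum-cost flow solves the problem. By repeating each
call, the total error probability can be made less than~$1/3$.

\begin{lemma}\label{lem:relaxed}
In $2^C\cdot|I|^{O(1)}$ time and with probability at least~$2/3$, one can
compute a connected cover~$x$ with $|x_e|\le1$ for all $e\in R_E$ and
$\lb(x)\le1.001\,\opt$.
\end{lemma}

\begin{proof}
We build a DRPP instance from~$H$. Replace each $e=(v,v')\in R_E$ by a new
vertex~$z_e$, two required arcs $(v,z_e)$ and $(v',z_e)$, and two
non-required arcs $(z_e,v')$ and $(z_e,v)$ of cost $c_e^+/2$
and~$c_e^-/2$, respectively. The graph is strongly connected, and its
required arcs induce $C$ components.

Call a tour of this instance \emph{proper} if it traverses each required
arc exactly once. A proper tour leaves $z_e$ twice. Put $x_e:=1$ if it
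goes to~$v'$ both times, $x_e:=-1$ if it goes to~$v$ both times, and
$x_e:=0$ otherwise. In each case, the two leaving arcs cost $s_e+q_ex_e$
together. With the multiplicities of the arcs in $R_A\cup D$, this defines
a connected cover~$x$, and the non-required arcs of the tour cost
$\lb(x)-c(R_A)$. Conversely, the cover~$w^*$ of Observation~\ref{obs:lp}
arises from a proper tour with at most $3|R|$ traversals of non-required
arcs.

Let $W\ge1$ be the least power of two with $W\ge\opt$. We try all of its
polynomially many possible values and keep the cover with the
smallest~$\lb(x)$. Let $\Delta:=W/(6000|R|)$ and $Y:=6003|R|$. Give each
non-required arc~$a$ the weight $\min\{\lceil c(a)/\Delta\rceil,Y+1\}$ and
each required arc the weight $Y+1$. Compute a minimum-weight tour by
Theorem~\ref{thm:gwy}.

The non-required arcs of the tour for~$w^*$ weigh at most
$W/\Delta+3|R|=Y$. Hence, the computed tour is proper, and none of its
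non-required arcs has a truncated weight. Its cover~$x$ therefore
satisfies
\[
\lb(x)\le\lb(w^*)+3|R|\Delta\le\opt+W/2000 .
\]
If $\opt\ge1$, then $W\le2\,\opt$ and we are done. If $\opt=0$, then
$\lb(x)=0$, since $2\lb(x)$ is a nonnegative integer.
\end{proof}

\noindent
Such a cover is either cheap itself or connects the components cheaply.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $x$ be the cover from Lemma~\ref{lem:relaxed}, and let $U$ be the sum
of~$s_e$ over all $e\in R_E$ with $x_e=0$. Then $x$ yields a first tour of
cost at most $\cost(x)=\lb(x)+U$.

Remove from $M(x)$ the two opposite copies of each edge with $x_e=0$. The
remaining multigraph is balanced, costs $\lb(x)-U$, and still contains all
deadhead arcs of~$x$. Add $M(x')$ to it, where $x'$ is a cover of cost at
most $1.578\,\opt$. The result is balanced and connected, and it contains
all required links. It yields a second tour of cost at most
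$\lb(x)-U+1.578\,\opt$. The cheaper of the two tours costs at most their
average, which is at most $\lb(x)+0.789\,\opt\le1.79\,\opt$.
\end{proof}

\subsection{Many components}\label{sec:atsp}

The following lemma adapts the subdivision argument of~\cite{Lam14,LLL26}.

\begin{lemma}\label{lem:subdivide}
If \ATSP{} is $\alpha^*$-approximable in polynomial time for a
constant~$\alpha^*$, then MWRPP is $\alpha^*k/(k-1)$-approximable in
polynomial time for each fixed integer $k\ge2$.
\end{lemma}

\begin{proof}
Subdivide each required link of~$H$ into $k$ pieces, each with a $1/k$
fraction of the cost in each permitted direction. Some closed walk of cost
at most $\opt$ visits all vertices of the resulting graph. Thus, we can
compute such a walk of cost at most $\alpha^*\opt$.

The net number of traversals is the same for all pieces of a required
link~$e$; call it~$x_e$. For a required arc, $x_e\ge1$. Together with the
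multiplicities of the deadhead arcs, these numbers form a connected
cover~$x$. If $x_e\ne0$, then the walk pays at least as much on~$e$ as
$M(x)$ does. If $x_e=0$, then each piece used by the walk is used in both
directions. At most one piece is unused, since the vertices between two
unused pieces could not be reached. So the walk pays at least
$(1-1/k)(c_e^++c_e^-)$ on~$e$. Hence, $\cost(x)$ is at most $k/(k-1)$
times the cost of the walk.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:atsp}]
By also running the constant-factor approximation for
\ATSP{}~\cite{STV20}, we may assume that $\alpha$ is bounded. Let
$\alpha^*$ be its supremum and let $C_0$ be a constant with
$\alpha(C_0)\ge\alpha^*-\varepsilon/2$. If $C<C_0$, then
Theorem~\ref{thm:main}(i) gives the factor 1.58 in polynomial time.
Otherwise, Lemma~\ref{lem:subdivide} with a sufficiently large~$k$ gives
the factor $\alpha^*+\varepsilon/2\le\alpha(C)+\varepsilon$.
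\end{proof}

\section{Capacitated Arc Routing}\label{sec:carp}

We split an MWRPP tour as Altinkemer and Gavish~\cite{AG87} split
traveling salesperson tours. Their argument does not need symmetric costs
if one measures round trips to the depot.

\begin{proof}[Proof of Corollary~\ref{cor:carp}]
Let $\opt$ now denote the optimum of the MWCARP instance. Consider the
MWRPP instance that requires the links of positive demand and a new
zero-cost loop at~$v_0$. It has at most $C+1$ components and optimum at
most~$\opt$. By Theorem~\ref{thm:main}(i) and~(ii), it suffices to turn a
tour of this instance into an MWCARP solution at an extra cost of at
most~$2\,\opt$.

Let $e_1,\dots,e_k$ be the links of positive demand, in the order in which
the tour first traverses them when started at~$v_0$. Let $c_i$ be the cost
of a cheapest closed walk through~$v_0$ that traverses~$e_i$. A walk of an
optimal solution serves demand at most~$Q$ and costs at least~$c_i$ for
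each $e_i$ that it serves. Hence, $\sum_id(e_i)c_i/Q\le\opt$.

Let $d_i:=d(e_1)+\dots+d(e_i)$ and $d_0:=0$. Choose $z\in[0,Q)$ uniformly
at random, and mark~$e_i$ if $[d_{i-1},d_i)$ meets $z+Q\mathbb Z$. This
happens with probability $d(e_i)/Q$. Serve each marked~$e_i$ by a separate
walk of cost~$c_i$. In addition, let the tour travel to~$v_0$ and back
just before its first traversal of~$e_i$. This detour costs at most~$c_i$,
because the separate walk contains $v_0$ and both ends of~$e_i$. The
detours cut the tour into closed walks through~$v_0$. Each of them serves
a run of consecutive unmarked links, whose total demand is at most~$Q$.

The expected extra cost is at most $2\sum_id(e_i)c_i/Q\le2\,\opt$. The
marking changes only at the values $z=d_i\bmod Q$, so a best~$z$ can be
found deterministically.
\end{proof}

\section{Conclusion}

Degree parities in an asymmetric network can be corrected from a
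fractional solution, even when the arcs available for the correction are
not required. For a constant number of components, this gives the factor
1.58 for MWRPP, close to the factor $3/2$ of Raghavachari and Veerasamy
for the case in which all links are required.

Two questions remain. First, is MWRPP with $C=1$ approximable
within~$3/2$? By Remark~\ref{rem:tight}, this cannot be achieved by
lowering the constant in Theorem~\ref{thm:parity}, but that theorem
ignores that the required links form an \emph{integral} $T_R$-join.
Second, can the factor $1.58$ be achieved deterministically in time
$g(C)\cdot|I|^{O(1)}$ for some function~$g$?

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{AG87} K.~Altinkemer and B.~Gavish. Heuristics for unequal weight
delivery problems with a fixed error guarantee. \emph{Operations Research
Letters}, 6(4):149--158, 1987.

\bibitem{AGM17} A.~Asadpour, M.~X. Goemans, A.~M\k{a}dry,
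S.~Oveis~Gharan, and A.~Saberi. An $O(\log n/\log\log n)$-approximation
algorithm for the asymmetric traveling salesman problem.
\emph{Operations Research}, 65(4):1043--1061, 2017.

\bibitem{BCC07} E.~Benavent, A.~Carrotta, \'A.~Corber\'an, J.~M. Sanchis,
and D.~Vigo. Lower bounds and heuristics for the Windy Rural Postman
Problem. \emph{European Journal of Operational Research},
176(2):855--869, 2007.

\bibitem{BKS17} R.~van Bevern, C.~Komusiewicz, and M.~Sorge. A
parameterized approximation algorithm for the mixed and windy Capacitated
Arc Routing Problem: theory and experiments. \emph{Networks},
70(3):262--278, 2017. arXiv:1506.05620.

\bibitem{EJ73} J.~Edmonds and E.~L. Johnson. Matching, Euler tours and the
Chinese postman. \emph{Mathematical Programming}, 5:88--124, 1973.

\bibitem{Fre79} G.~N. Frederickson. Approximation algorithms for some
postman problems. \emph{Journal of the ACM}, 26(3):538--554, 1979.

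\bibitem{GW81} B.~L. Golden and R.~T. Wong. Capacitated arc routing
problems. \emph{Networks}, 11(3):305--315, 1981.

\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer,
1988.

\bibitem{GWY17} G.~Gutin, M.~Wahlstr\"om, and A.~Yeo. Rural Postman
parameterized by the number of components of required edges.
\emph{Journal of Computer and System Sciences}, 83(1):121--131, 2017.

\bibitem{HY26} M.~Hajiaghayi and C.~Yun. A common improved bound for
asymmetric TSP and path TSP. arXiv:2611.18498, 2026.

\bibitem{Has17} M.~Hasanvand. Modulo orientations with bounded
out-degrees. arXiv:1702.07039, 2017.

\bibitem{Jaf26} A.~Jafari. The modular Nash--Williams theorem.
arXiv:2610.07034, 2026.

\bibitem{Lam14} M.~Lampis. Improved inapproximability for TSP.
\emph{Theory of Computing}, 10:217--236, 2014.

\bibitem{LLL26} H.~Li, J.~Li, W.~Li, R.~Xie, and X.~Yang. Approximating
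the Rural Postman Problem below 3/2. arXiv:2608.27607, 2026.

\bibitem{LTWZ13} L.~M. Lov\'asz, C.~Thomassen, Y.~Wu, and C.-Q. Zhang.
Nowhere-zero 3-flows and modulo $k$-orientations. \emph{Journal of
Combinatorial Theory, Series~B}, 103(5):587--598, 2013.

\bibitem{LP16} R.~Lyons and Y.~Peres. \emph{Probability on Trees and
Networks}. Cambridge University Press, 2016.

\bibitem{PR82} M.~W. Padberg and M.~R. Rao. Odd minimum cut-sets and
$b$-matchings. \emph{Mathematics of Operations Research}, 7(1):67--80,
1982.

\bibitem{Pap76} C.~H. Papadimitriou. On the complexity of edge traversing.
\emph{Journal of the ACM}, 23(3):544--554, 1976.

\bibitem{RV99a} B.~Raghavachari and J.~Veerasamy. A 3/2-approximation
algorithm for the Mixed Postman Problem. \emph{SIAM Journal on Discrete
Mathematics}, 12(4):425--433, 1999.

\bibitem{RV99b} B.~Raghavachari and J.~Veerasamy. Approximation algorithms
for the asymmetric postman problem. In \emph{Proceedings of SODA'99},
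pages 734--741, 1999.

\bibitem{Sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra
and Efficiency}. Springer, 2003.

\bibitem{STV20} O.~Svensson, J.~Tarnawski, and L.~A. V\'egh. A
constant-factor approximation algorithm for the asymmetric traveling
salesman problem. \emph{Journal of the ACM}, 67(6):37, 2020.

\bibitem{Tho12} C.~Thomassen. The weak 3-flow conjecture and the weak
circular flow conjecture. \emph{Journal of Combinatorial Theory,
Series~B}, 102(2):521--529, 2012.

\bibitem{TV22} V.~Traub and J.~Vygen. An improved approximation algorithm
for the asymmetric traveling salesman problem. \emph{SIAM Journal on
Computing}, 51(1):139--173, 2022.

\bibitem{Vyg26} J.~Vygen. Better approximation guarantee for Asymmetric
TSP. arXiv:2603.14334, 2026.

\bibitem{Win89} Z.~Win. On the Windy Postman Problem on Eulerian graphs.
\emph{Mathematical Programming}, 44:97--112, 1989.

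\end{thebibliography}
}
\end{document}
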